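\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Eigenvalue bounds for inexact constraint preconditioners\\
via a scalar equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the spectrum of a KKT matrix preconditioned by a constraint
preconditioner with an approximate Schur complement. Bellavia, De Simone, di Serafino and
Morini bounded the real and imaginary parts of the eigenvalues and the number of nonreal
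ones. Their proof transforms the problem, applies two general results on saddle point
matrices, and estimates the transformed blocks through further factorizations. We give a
short, self-contained proof of the whole theorem that needs none of these stages.
Eliminating the first block of an eigenvector leaves one scalar equation, from which all the
bounds are read off by taking weighted means. The count follows from Cauchy's interlacing
theorem, which also shows that all but at most $2m$ eigenvalues, where $m$ is the number of
constraints, lie in a real interval independent of the approximate Schur complement.
\end{abstract}

\section{Introduction}\label{sec:intro}

Interior point methods for convex quadratic programming spend most of their time on KKT
linear systems. When these are solved iteratively, a constraint preconditioner (CP) is a
common choice \cite{kgw}. Applying it involves factorizing a Schur complement, and for large
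problems this matrix is often replaced by a cheaper one. The resulting \emph{inexact} CP may
produce nonreal eigenvalues, so one needs to know how far the spectrum can move.

The work closest to ours falls into three groups. Spectral analyses of inexact CPs are given
in \cite{bs,b,ss}; in particular, Benzi and Simoncini \cite{bs} reduce the problem to a block
matrix that is self-adjoint in an indefinite inner product. Enclosures for such matrices are
also obtained in operator theory, from the quadratic numerical range and from Schur
complements (see, e.g., \cite{glmpt,t}). Finally, the real eigenvalues of a general symmetric
pencil can be counted by inertia arguments \cite{nn}.

Our subject is the main theorem of Bellavia, De Simone, di Serafino and Morini
\cite[Theorem~2.1]{bddm}, on which their low-rank updates of CPs are based. It locates the
spectrum in terms of the quality of two approximations, that of the $(1,1)$ block and that of
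the Schur complement. The only proof of it that we know is the original one, which builds on
\cite{bs}. We prove it directly, by using the leading block of the pencil twice: interlacing
with this block counts the real eigenvalues, and eliminating it gives all the bounds.

The individual devices are not new. Nakatsukasa and Noferini \cite{nn} count real eigenvalues
by applying the intermediate value theorem to eigenvalue curves, and Keller, Gould and Wathen
\cite{kgw} use interlacing for exact CPs. Block elimination outside the spectral interval of
the leading block is customary for saddle point matrices (see, e.g., \cite{bmpp}). So is
splitting a scalar identity into real and imaginary parts; see \cite{bs} and, for Schur
complements, \cite[proof of Theorem~4.3]{glmpt}. The passage from a sum of simple fractions to
a weighted mean is borrowed from the usual proof of the Gauss--Lucas theorem. What we add is
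the observation that, for an inexact CP, elimination and the elementary identity
(\ref{identity}) lead straight to the quantities in the theorem.

Section~\ref{sec:icp} contains the theorem, its proof and a comparison with the earlier
argument. Section~\ref{sec:upd} recovers the bounds of \cite{bddm} for updated
preconditioners.

We write $\|\cdot\|$ for the 2-norm, $y^*$ for the conjugate transpose of $y$, and
$\bar\lambda$ for the conjugate of $\lambda$. The extreme eigenvalues of a matrix $M$ with
real spectrum are $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$. All matrices are real, while
eigenvectors may be complex.

\section{Inexact constraint preconditioners}\label{sec:icp}

Let $B\in\R^{n\times n}$ be symmetric, let $C\in\R^{m\times m}$ be symmetric positive
semidefinite, and let $A\in\R^{m\times n}$ with $m\le n$. Given a symmetric positive definite
approximation $G$ of $B$, the KKT matrix and the negative Schur complement of its exact CP are
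\[
\cA=\begin{bmatrix} B & A^T\\ A & -C\end{bmatrix},
\qquad S=AG^{-1}A^T+C .
\]
Replacing $S$ by a symmetric positive definite matrix $T$ gives the inexact CP
\[
\cP=\begin{bmatrix} I & 0\\ AG^{-1} & I\end{bmatrix}
\begin{bmatrix} G & 0\\ 0 & -T\end{bmatrix}
\begin{bmatrix} I & G^{-1}A^T\\ 0 & I\end{bmatrix}
=\begin{bmatrix} G & A^T\\ A & AG^{-1}A^T-T\end{bmatrix},
\]
which is nonsingular. In the notation of \cite{bddm}, $B=Q+\Theta^{(1)}$, $C=\Theta^{(2)}$ and
$T=S_{inex}$. There it is also assumed that $B$ is positive definite, $G=\diag(B)$, $C$ is
diagonal and $A$ has full rank. These further assumptions are not needed in this section.

\subsection{Analysis of the eigenvalues}

Besides the spectral theorem and the continuity of the ordered eigenvalues of a symmetric
matrix, we use two textbook facts \cite[Chapter~4]{hj}.
\begin{itemize}
\item \emph{Rayleigh's bounds.} If $M$ is symmetric and $y^*Ty=1$, then
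$\lambda_{\min}(T^{-1}M)\le y^*My\le\lambda_{\max}(T^{-1}M)$.
\item \emph{Cauchy's interlacing theorem.} If a symmetric matrix has eigenvalues
$\mu_1\le\dots\le\mu_{n+m}$ and its leading $n\times n$ block has eigenvalues
$\nu_1\le\dots\le\nu_n$, then $\mu_j\le\nu_j\le\mu_{j+m}$ for $1\le j\le n$.
\end{itemize}
The following statement is \cite[Theorem~2.1]{bddm} in the present setting.

\begin{theorem}\label{main}
Let $\xi_1\le\dots\le\xi_n$ be the eigenvalues of $X=G^{-1/2}BG^{-1/2}$, and assume that
$\xi_n<2$. Put
\[
(\theta_-,\theta_+)=
\begin{cases}
(2-\xi_n,\ 2-\xi_1) & \text{if } C=0,\\
(\min\{2-\xi_n,1\},\ \max\{2-\xi_1,1\}) & \text{if } C\ne0,
\end{cases}
\]
and
\[
\lambda_-=\theta_-\,\lambda_{\min}(T^{-1}S),\qquad
\lambda_+=\theta_+\,\lambda_{\max}(T^{-1}S).
\]
Then at most $2m$ eigenvalues of $\cP^{-1}\cA$, counted with algebraic multiplicity, are
nonreal. Moreover, every eigenvalue $\lambda$, with eigenvector $[x^T,y^T]^T$, satisfies
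\begin{align}
\tfrac12(\xi_1+\lambda_-)\le\re\lambda&\le\tfrac12(\xi_n+\lambda_+)
 &&\text{if }\lambda\notin\R, \label{bRe}\\
\min\{\xi_1,\lambda_-\}\le\lambda&\le\max\{\xi_n,\lambda_+\}
 &&\text{if }\lambda\in\R, \label{breal}\\
\xi_1\le\lambda&\le\xi_n &&\text{if } y=0, \label{by0}
\end{align}
and
\begin{equation}\label{bIm}
|\im\lambda|\le\sqrt{\lambda_{\max}(T^{-1}AG^{-1}A^T)}\;\|I-X\| .
\end{equation}
\end{theorem}

\begin{proof}
Choose $W$ with $W^TGW=I$ and $W^TBW=\diag(\xi_i)$. The congruence by $\diag(W,I)$ replaces
$A$ by $AW$ and leaves the eigenvalues of $\cP^{-1}\cA$, as well as $y$, $C$, $T$ and
$AG^{-1}A^T$, unchanged. So we may assume that $G=I$ and $B=X=\diag(\xi_i)$, and then
\begin{equation}\label{pencil}
\cA-t\cP=\begin{bmatrix}\diag(\xi_i-t) & (1-t)A^T\\ (1-t)A & tT-C-tAA^T\end{bmatrix}.
\end{equation}

\emph{The count.} For real $t$, let $\mu_1(t)\le\dots\le\mu_{n+m}(t)$ be the eigenvalues of
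the symmetric matrix (\ref{pencil}). By interlacing,
\[
\xi_j-t\le\mu_{j+m}(t)\le\xi_{j+m}-t,\qquad 1\le j\le n-m,
\]
so the continuous function $\mu_{j+m}$ vanishes at some $\tau_j\in[\xi_j,\xi_{j+m}]$. If $k$
of the $\tau_j$ have the same value $\tau$, then $\dim\ker(\cA-\tau\cP)\ge k$. Hence at least
$n-m$ of the $n+m$ eigenvalues of $\cP^{-1}\cA$ are real, and at most $2m$ are not.

\emph{The scalar equation.} If $\lambda\in[\xi_1,\xi_n]$, all the bounds hold trivially, so
suppose that $\lambda\notin[\xi_1,\xi_n]$. Put $w=A^Ty$. The first block row of (\ref{pencil})
at $t=\lambda$ gives $x_i=-(1-\lambda)w_i/(\xi_i-\lambda)$. Thus $y=0$ would force $x=0$,
which proves (\ref{by0}) and lets us normalize $y^*Ty=1$. Substituting $x$ into the second
block row and multiplying by $y^*$, we get
\[
\lambda=y^*Cy+\sum_i|w_i|^2\Big(\lambda+\frac{(1-\lambda)^2}{\xi_i-\lambda}\Big).
\]
Squaring $1-\lambda=(1-\xi)+(\xi-\lambda)$ shows that
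\begin{equation}\label{identity}
\lambda+\frac{(1-\lambda)^2}{\xi-\lambda}=2-\xi+\frac{(1-\xi)^2}{\xi-\lambda}.
\end{equation}
Since $1/(\xi_i-\lambda)=(\xi_i-\bar\lambda)/|\xi_i-\lambda|^2$, the equation becomes
\begin{equation}\label{scalar}
\lambda+\bar\lambda\sum_ip_i=z+\sum_ip_i\xi_i ,
\end{equation}
where
\[
z=y^*Cy+\sum_i(2-\xi_i)|w_i|^2,\qquad
p_i=\frac{(1-\xi_i)^2|w_i|^2}{|\xi_i-\lambda|^2}\ge0 .
\]
Comparing $z$ term by term with $y^*Sy=y^*Cy+\sum_i|w_i|^2$ gives
$\theta_-\,y^*Sy\le z\le\theta_+\,y^*Sy$. As $\theta_\pm>0$, Rayleigh's bounds yield
$\lambda_-\le z\le\lambda_+$.

\emph{The bounds.} If $\lambda$ is real, (\ref{scalar}) says that it is the weighted mean of
$z,\xi_1,\dots,\xi_n$ with weights $1,p_1,\dots,p_n$. This gives (\ref{breal}), and
(\ref{bIm}) is trivial. If $\lambda$ is not real, the imaginary part of (\ref{scalar}) gives
$\sum_ip_i=1$. Then $2\re\lambda=z+\sum_ip_i\xi_i$, which gives (\ref{bRe}), and
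\[
(\im\lambda)^2\le\sum_ip_i|\xi_i-\lambda|^2=\sum_i(1-\xi_i)^2|w_i|^2
\le\|I-X\|^2\;y^*AA^Ty ,
\]
which gives (\ref{bIm}) by Rayleigh's bounds.
\end{proof}

\begin{remark}\label{rem:interlace}
The count proves more than the theorem states. Whatever $T$ is, $\cP^{-1}\cA$ has $n-m$
linearly independent eigenvectors whose eigenvalues $\tau_j$ are real and satisfy
\[
\xi_j\le\tau_j\le\xi_{j+m},\qquad 1\le j\le n-m .
\]
Thus the interlacing known for exact CPs with $C=0$ \cite{kgw} survives an arbitrarily poor
approximation of $S$, and at most $2m$ eigenvalues, real or not, lie outside $[\xi_1,\xi_n]$.
\end{remark}

\begin{remark}
The hypothesis $\xi_n<2$, i.e., the positive definiteness of $2I-X$, was used only for the
sign of $\theta_\pm$. Hence $\xi_n\le2$ suffices, and the count, (\ref{by0}) and (\ref{bIm})
hold with no condition on $\xi_n$. If $G=\diag(B)$, then $X$ has unit diagonal, so
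$\xi_1\le1\le\xi_n$ and the two definitions of $\theta_\pm$ agree.
\end{remark}

\subsection{Comparison with the earlier proof}

The proof in \cite{bddm} has three stages.
\begin{enumerate}
\item A Cholesky factorization of $T$ and a block triangular change of variables, taken from
\cite{bs}, produce a new pencil with blocks $X$, $Y$ and $Z$.
\item Propositions 2.3 and 2.12 of \cite{bs} are quoted for the count and for bounds in terms
of $X$, $Y$ and $Z$, under conditions on the rank of $Y$ and the definiteness of $Z$.
\item The norms of $Z$, $Z^{-1}$ and $Y$ are estimated. This takes a rank-retaining
factorization, chosen differently for $C=0$ and $C\ne0$, three similarity arguments and the
Courant--Fischer theorem.
\end{enumerate}
Later general results, such as \cite[Theorem~4]{nn} and \cite[Proposition~3.1]{glmpt}, can be
quoted in the second stage instead. They have proofs of their own, however, and one still has
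to construct and estimate $Y$ and $Z$.

In the proof above these matrices are never formed, $T$ and $S$ are not factorized, and no
rank condition arises. The one trace of $Z$ is the number $z$, which is a Rayleigh quotient of
it. Identity (\ref{identity}) delivers $z$ as the sum $y^*Sy$ with its terms reweighted, so
its estimate is immediate for every $C$. The work of the two quoted propositions is done in
full in the paragraphs on the count and on the bounds.

\section{Preconditioners built by updates}\label{sec:upd}

For completeness we derive the consequences of Theorem~\ref{main} that guide the updates in
\cite[Corollaries~3.2 and~3.3]{bddm}. Let $G$ and $C$ be diagonal and let $A$ have full rank.
The updated Schur complements of \cite{bddm} have the form
\begin{equation}\label{Tupd}
T=AJ^{-1}A^T+D,
\end{equation}
where $J$ is diagonal positive definite, and $D$ is diagonal positive semidefinite with its
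nonzero entries in the same positions as those of $C$. The cases $C=0$ and $C\ne0$ can again
be treated together.

\begin{corollary}
Let $T$ be as in (\ref{Tupd}) and assume that $\xi_n<2$. Let $\gamma_-$ and $\gamma_+$ be the
least and the greatest of the ratios $J_{ii}/G_{ii}$, for $1\le i\le n$, and $C_{ii}/D_{ii}$,
for $D_{ii}\ne0$. Then (\ref{bRe})--(\ref{by0}) hold with $\gamma_\pm\theta_\pm$ in place of
$\lambda_\pm$, and
\[
|\im\lambda|\le\sqrt{\gamma_+}\,\|I-X\| .
\]
\end{corollary}

\begin{proof}
Comparing the diagonal entries of $G^{-1}$ with those of $J^{-1}$, and those of $C$ with those
of $D$, gives $\gamma_-\,y^*Ty\le y^*Sy\le\gamma_+\,y^*Ty$ for every $y$. So the spectrum of
$T^{-1}S$ lies in $[\gamma_-,\gamma_+]$. Since $y^*AG^{-1}A^Ty\le y^*Sy$, we also have
$\lambda_{\max}(T^{-1}AG^{-1}A^T)\le\gamma_+$. Now apply Theorem~\ref{main}.
\end{proof}

\section{Conclusion}

All the eigenvalue bounds of Bellavia, De Simone, di Serafino and Morini for inexact CPs
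follow from the single equation (\ref{scalar}), and their count of the nonreal eigenvalues
follows from interlacing. The proof relies only on textbook properties of symmetric matrices.
It applies to every symmetric positive definite $G$ and $T$, with no rank assumption on $A$,
and it also locates $n-m$ of the eigenvalues independently of $T$.

\end{document}
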